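# A short proof of a corrected convergence theorem for min–max–min smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** Tsoukalas, Parpas and Rustem apply Armijo gradient steps to a smoothed finite max–min function. They state that bounded iterates converge to a stationary point whenever the smoothing parameters $\epsilon_k$ increase to infinity. This statement is false, and we give a short, self-contained proof of a corrected one. For continuously differentiable data and nondecreasing $\epsilon_k\to\infty$ with $\sum 1/\epsilon_k=\infty$, every limit point is stationary. If, in addition, the iterates are bounded and the stationary set is totally disconnected, they converge. Two examples show that the added hypotheses cannot be omitted. In particular, every schedule with $\sum 1/\epsilon_k<\infty$ fails on the maximum of two linear functions, for suitable line search parameters and starting point.

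## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x)=\max_{i\in I}\Phi_i(x),\qquad \Phi_i(x)=\min_{j\in J}f_{i,j}(x),$$

where $I$ and $J$ have $M_I$ and $M_J$ elements and each $f_{i,j}$ is continuously differentiable.

In [1], both operators are replaced by exponential approximations with parameter $\epsilon$, and one Armijo gradient step is taken for each term of a sequence $\epsilon_k\uparrow\infty$. The main result, [1, Proposition 3.3], asserts that a bounded sequence of iterates converges to a stationary point. The argument given there aims at the weaker assertion that every limit point is stationary.

Neither assertion holds in that generality, so we cannot prove the result as printed. We prove instead that, under the hypotheses of [1], a nonstationary limit point can occur only if $\sum1/\epsilon_k<\infty$. This is the exact condition on the schedule: each summable schedule does produce such a point for some problem and line search parameters. Our result covers the linear update $\epsilon_{k+1}=\epsilon_k+\gamma$ suggested in [1], and feedback updates with a vanishing gradient tolerance. Convergence of the whole sequence needs a further hypothesis, even when $M_I=M_J=1$.

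The condition $\sum1/\epsilon_k=\infty$ is not new. It goes back to the adaptive smoothing methods of [2,3], where bounds on second derivatives show that the Armijo step is at least of order $1/\epsilon$. Limits of smoothed gradients are studied in general in [4]. For other variable smoothing algorithms, [5] proves stationarity along subsequences on which a residual vanishes, and [6] obtains convergence of the whole sequence from nonsummability and Kurdyka–Łojasiewicz assumptions. Counterexamples to whole-sequence convergence for the method of [6] are given in [7].

Our proof combines the mean value argument for Armijo's rule [8], also used in [1], with a trapping argument of the kind found in [9]. A related result for a fixed smooth function and nonsummable steps appears in [10]. The simplification has two sources. Two elementary inequalities replace the monotonicity analysis of [1, Propositions 2.2 and 2.4, Lemma 2.3]. The observation that the smoothing weights barely change over distances $o(1/\epsilon)$ replaces all curvature estimates. As a result, the stationarity proof needs no second derivatives, no Lipschitz or bounded gradients, and no bound on the iterates.

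In Sect. 2 we establish two properties of the approximation, and in Sect. 3 we deduce the convergence theorem. Sect. 4 contains the counterexamples, on which the proof does not depend.

## 2 The smoothed max–min function

For $\epsilon>0$, the approximation of [1] can be written as

$$\Phi_\epsilon(x)=\frac1\epsilon\ln\sum_{i\in I}\frac1{S_{i,\epsilon}(x)},\qquad S_{i,\epsilon}(x)=\frac1{M_J}\sum_{j\in J}e^{-\epsilon f_{i,j}(x)}.$$

Comparing the sum with its largest term gives

$$e^{\epsilon\Phi_i}\le S_{i,\epsilon}^{-1}\le M_Je^{\epsilon\Phi_i}.\tag{1}$$

Proposition 2.1 recovers the bounds and the monotonicity found in [1].

**Proposition 2.1** *For $\epsilon'\ge\epsilon>0$,*

$$\Phi\le\Phi_{\epsilon'}\le\Phi_\epsilon\le\Phi+\frac{\ln(M_IM_J)}{\epsilon}.$$

*Proof* The outer inequalities follow by summing (1) over $i$. Let $r=\epsilon'/\epsilon\ge1$. Jensen's inequality gives $S_{i,\epsilon'}\ge S_{i,\epsilon}^{\,r}$, and therefore

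$$e^{\epsilon'\Phi_{\epsilon'}}\le\sum_iS_{i,\epsilon}^{-r}\le\Big(\sum_iS_{i,\epsilon}^{-1}\Big)^r=e^{\epsilon'\Phi_\epsilon}.\qquad\square$$

Differentiating, we obtain

$$\nabla\Phi_\epsilon=\sum_{i,j}\mu^\epsilon_{i,j}\nabla f_{i,j},\qquad \mu^\epsilon_{i,j}=\frac{e^{-\epsilon f_{i,j}}\,S_{i,\epsilon}^{-2}}{M_J\sum_{\rho\in I}S_{\rho,\epsilon}^{-1}}.\tag{2}$$

The weights are positive and sum to one. By (1),

$$\mu^\epsilon_{i,j}\le M_J\exp\big(-\epsilon(f_{i,j}-\Phi_i)-\epsilon(\Phi-\Phi_i)\big).\tag{3}$$

Call the pair $(i,j)$ *active* at $x$ if $f_{i,j}(x)=\Phi_i(x)=\Phi(x)$, and set

$$C(x)=\operatorname{conv}\{\nabla f_{i,j}(x):(i,j)\text{ is active at }x\}.$$

**Proposition 2.2** *Let $x_k\to\hat x$ and $\epsilon_k\to\infty$. After passing to a subsequence, there is a vector $g\in C(\hat x)$ such that*

$$\nabla\Phi_{\epsilon_k}(y_k)\to g\quad\text{whenever}\quad\epsilon_k\|y_k-x_k\|\to0.$$

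*Proof* Pass to a subsequence on which each $\mu^{\epsilon_k}_{i,j}(x_k)$ has a limit $\mu_{i,j}$. By (3) and continuity, $\mu_{i,j}=0$ unless $(i,j)$ is active at $\hat x$. Hence $g=\sum\mu_{i,j}\nabla f_{i,j}(\hat x)$ belongs to $C(\hat x)$.

Suppose that $\epsilon_k\|y_k-x_k\|\to0$. Then $y_k\to\hat x$, and since the $f_{i,j}$ are Lipschitz near $\hat x$,

$$t_k=\epsilon_k\max_{i,j}|f_{i,j}(y_k)-f_{i,j}(x_k)|\to0.$$

Moving from $x_k$ to $y_k$ multiplies each exponential in (2) by a factor in $[e^{-t_k},e^{t_k}]$, and so each weight by a factor in $[e^{-4t_k},e^{4t_k}]$. The weights at $y_k$ therefore also tend to $\mu_{i,j}$. The result follows from (2) and the continuity of $\nabla f_{i,j}$. $\square$

## 3 Convergence of the steepest-descent algorithm

As in [1], which takes the condition from [11], a point $x$ is *stationary* if

$$0\in\operatorname{conv}\big\{\big(f_{i,j}(x)-\Phi_i(x),\ \Phi(x)-\Phi_i(x),\ \nabla f_{i,j}(x)\big):i\in I,\ j\in J\big\}.$$

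The first two entries are nonnegative and vanish together exactly for active pairs. Thus $x$ is stationary if and only if $0\in C(x)$.

**Algorithm 1** (Armijo gradient algorithm of [1])

1. Choose $\sigma,\beta\in(0,1)$, $s>0$, $\epsilon_0>0$ and $x_0\in\mathbb R^n$. Set $k=0$.
2. Compute $g_k=\nabla\Phi_{\epsilon_k}(x_k)$.
3. Let $\alpha_k$ be the largest $\alpha\in\{s,s\beta,s\beta^2,\dots\}$ with
$$\Phi_{\epsilon_k}(x_k-\alpha g_k)-\Phi_{\epsilon_k}(x_k)\le-\sigma\alpha\|g_k\|^2.\tag{4}$$
4. Set $x_{k+1}=x_k-\alpha_kg_k$ and choose $\epsilon_{k+1}\ge\epsilon_k$. Increase $k$ by one and return to step 2.

Step 3 is well defined because $\Phi_{\epsilon_k}$ is differentiable and $\sigma<1$. The choice in step 4 may depend on the iterates.

**Theorem 3.1** *Let the $f_{i,j}$ be continuously differentiable, and let $\{x_k\}$ be generated by Algorithm 1 with $\epsilon_k\to\infty$. If $\{x_k\}$ has a nonstationary limit point $\hat x$, then*

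$$x_k\to\hat x,\qquad\liminf_{k\to\infty}\|g_k\|>0,\qquad\sum_k\frac1{\epsilon_k}<\infty.$$

*In particular, every limit point is stationary if $\sum1/\epsilon_k=\infty$ or if $\liminf\|g_k\|=0$.*

*Proof* Let $v_k=\Phi_{\epsilon_k}(x_k)-\Phi(\hat x)$. By (4) and Proposition 2.1,

$$v_k-v_{k+1}\ge\sigma\alpha_k\|g_k\|^2=\sigma\|g_k\|\,\|x_{k+1}-x_k\|.\tag{5}$$

Proposition 2.1 also gives $v_k\to0$ along a subsequence converging to $\hat x$. Hence $v_k\downarrow0$.

We claim that, for some $\delta>0$,

$$\|g_k\|\ge\delta\ \text{ and }\ \epsilon_k\alpha_k\ge\delta\qquad\text{whenever }k\ge1/\delta\text{ and }\|x_k-\hat x\|\le\delta.\tag{6}$$

Otherwise there is a subsequence on which $x_k\to\hat x$ and $\min\{\|g_k\|,\epsilon_k\alpha_k\}\to0$. Refine it as in Proposition 2.2. Then $g_k\to g\in C(\hat x)$, and $g\ne0$ because $\hat x$ is not stationary. So $\epsilon_k\alpha_k\to0$ on this subsequence. Eventually $\alpha_k<s$, which means that $\alpha_k/\beta$ violates (4). The Mean Value Theorem then gives a point $y_k$ between $x_k$ and $x_k-(\alpha_k/\beta)g_k$ with

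$$\nabla\Phi_{\epsilon_k}(y_k)^Tg_k<\sigma\|g_k\|^2.$$

Since $\epsilon_k\|y_k-x_k\|\le\epsilon_k\alpha_k\|g_k\|/\beta\to0$, Proposition 2.2 yields $\|g\|^2\le\sigma\|g\|^2$. This contradiction proves (6).

Returning to the whole sequence, set

$$L_k=\|x_k-\hat x\|+\frac{v_k}{\sigma\delta}.$$

If $k\ge1/\delta$ and $L_k\le\delta$, then (5), (6) and the triangle inequality give $L_{k+1}\le L_k$. Since $\liminf L_k=0$, it follows that $L_k\to0$, and so $x_k\to\hat x$. Thus the bounds in (6) hold for all large $k$. For these $k$, (5) gives

$$\frac{\sigma\delta^3}{\epsilon_k}\le v_k-v_{k+1},$$

and the right-hand side is summable. $\square$

**Corollary 3.2** *In the setting of Theorem 3.1, let $\{x_k\}$ be bounded, and suppose that $\sum1/\epsilon_k=\infty$ or $\liminf\|g_k\|=0$. Then the limit points form a nonempty connected set of stationary points. If the set of stationary points is totally disconnected, for instance finite or countable, then $\{x_k\}$ converges to a stationary point.*

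*Proof* The derivation of (5) and of $v_k\downarrow0$ applies to any limit point $\hat x$. Hence

$$\|x_{k+1}-x_k\|^2\le s\alpha_k\|g_k\|^2\le\frac s\sigma(v_k-v_{k+1})\to0.$$

By Ostrowski's theorem [12], the limit points of a bounded sequence in $\mathbb R^n$ with $\|x_{k+1}-x_k\|\to0$ form a connected set. They are stationary by Theorem 3.1. $\square$

Concerning step 4, the rule $\epsilon_{k+1}=\epsilon_k+\gamma$ with $\gamma>0$ satisfies $\sum1/\epsilon_k=\infty$. Suppose instead that $\epsilon_k\to\infty$ and that the parameter is raised only when $\|g_k\|$ is below a tolerance that tends to zero. Then $\liminf\|g_k\|=0$, however large the increases are. This remark does not extend to a fixed tolerance, such as the one in the numerical example of [1].

The proof also locates the gap in [1]. There, the limit in the mean value inequality is taken knowing only that $\alpha_k\to0$. The gradient of $\Phi_{\epsilon_k}$ varies on the scale $1/\epsilon_k$, so this is not enough, whereas $\epsilon_k\alpha_k\to0$ is.

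## 4 Examples

In both examples $x=(\xi,\eta)\in\mathbb R^2$, the functions have bounded gradients, and the iterates are bounded. All hypotheses of [1, Proposition 3.3] are therefore met.

The first example applies to every summable schedule, such as $\epsilon_k=2^k$ or $\epsilon_k=(k+1)^2$. It uses a function of the type on which the unsmoothed gradient method is shown to fail in [13].

**Example 1** Let $\{\epsilon_k\}$ be positive and nondecreasing with $\sum1/\epsilon_k<\infty$. Take $M_I=2$, $M_J=1$, $b=0.99$ and

$$f_{1,1}(x)=\xi+b\eta,\qquad f_{2,1}(x)=-\xi+b\eta.$$

No point is stationary, since both gradients have second component $b$. We show that Algorithm 1 nevertheless converges when

$$\sigma=\tfrac12,\qquad\beta=\tfrac9{10},\qquad s\ge22/\epsilon_0,\qquad x_0=(1/\epsilon_0,0).$$

Here $\Phi_\epsilon(x)=\psi(\epsilon\xi)/\epsilon+b\eta$, where $\psi(z)=\ln(2\cosh z)$. The function $\psi$ is even and convex, with $\psi'=\tanh$ and $|z|\le\psi(z)\le|z|+1$.

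Let $z=\epsilon|\xi|>0$. A trial step $\alpha$ changes $\epsilon|\xi|$ to $|d-z|$, where $d=\epsilon\alpha\tanh z$. The test (4) becomes

$$\psi(d-z)-\psi(z)\le d\,\kappa(z),\qquad\kappa(z)=\frac{b^2-\tanh^2z}{2\tanh z}.\tag{7}$$

The function $\kappa$ is decreasing and exceeds $-1/100$. From $\tanh1>3/4$, $\tanh1.4<0.89$ and $\tanh3>b$ we get

$$\kappa(1)<\tfrac12,\qquad\kappa(1.4)>\tfrac1{10},\qquad\kappa(3)<0.$$

We first show that, for $z\ge1$, (7) holds for all $0\le d\le D$, where $D=(z+1)/\beta$. By convexity it suffices to check $d=D$. Put $w=D-z=(z+10)/9>1$.

- If $z\le1.4$, then $\psi(w)-\psi(z)\le|w-z|\le\frac29\le\frac D{10}\le D\kappa(z)$.
- If $z\ge1.4$, then $z-w\ge\frac D{20}$, so $\psi(w)-\psi(z)\le-\frac34(z-w)\le-\frac{3D}{80}\le D\kappa(z)$.

Let $z_k=\epsilon_k|\xi_k|$ and $d_k=\epsilon_k\alpha_k\tanh z_k$. We prove by induction that $z_k\ge1$ and $|\xi_k|\le15/\epsilon_0$. Both hold for $k=0$; assume them for $k$.

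If $\alpha_k=s$, then $d_k\ge16.5\,\epsilon_k/\epsilon_0\ge z_k+1$. If $\alpha_k<s$, then $d_k/\beta$ violates (7), so again $d_k\ge z_k+1$. In either case $z_{k+1}\ge d_k-z_k\ge1$.

Next, (7) gives $d_k-z_k\le z_k+1+d_k/2$, so $d_k\le6z_k$. If $z_k\le3$, it follows that

$$|\xi_{k+1}|\le15/\epsilon_k\le15/\epsilon_0,\qquad\alpha_k\le24/\epsilon_k.\tag{8}$$

If $z_k>3$, then $\kappa(z_k)<0$ and (7) gives $|\xi_{k+1}|\le|\xi_k|$. This completes the induction.

Finally, let $V_k=\psi(z_k)/\epsilon_k\ge0$ and $c=(\tanh^23-b^2)/2\in(0,\frac12)$. By Proposition 2.1 and (7),

$$V_{k+1}-V_k\le\frac{\alpha_k}2\,(b^2-\tanh^2z_k)\le-c\,\alpha_k+\frac{24}{\epsilon_k}.$$

The last inequality follows from the definition of $c$ if $z_k>3$, and from (8) if $z_k\le3$. Summing, we obtain $\sum\alpha_k<\infty$. Since $\|g_k\|\le\sqrt2$, the iterates converge, and their limit is not stationary.

The second example shows that the whole sequence need not converge, whatever the schedule. For smooth functions this phenomenon is known [9,14]. We give a direct construction for the step-size rule (4).

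**Example 2** Let $\sigma$, $\beta$, $s$ and $\{\epsilon_k\}$ be arbitrary. Take $M_I=M_J=1$, so that $\Phi_\epsilon=f_{1,1}=f$ for every $\epsilon$. For $k\ge1$ put

$$p_k=(\sin\ln k,\ k^{-1/2}).$$

Choose a continuously differentiable $F$ with bounded gradient such that $F(\xi,\eta)=3\eta^2/s$ for $|\eta|\le1$. Then

$$u_k=\frac{p_k-p_{k+1}}s-\nabla F(p_k)\to0.$$

The second coordinates of the $p_k$ strictly decrease, so there are disjoint closed discs with centres $p_k$ and radii $r_k\in(0,1]$. Let $\chi$ be a smooth function supported in the unit disc with $\chi(0)=1$, and define

$$f(x)=F(x)+\sum_{k\ge1}\chi\Big(\frac{x-p_k}{r_k}\Big)\,u_k^T(x-p_k).$$

The terms have disjoint supports, and the $k$th term and its gradient are bounded by a fixed multiple of $\|u_k\|$. The series and its gradient series therefore converge uniformly. Hence $f$ is continuously differentiable with bounded gradient, and

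$$f(p_k)=\frac3{sk},\qquad p_k-s\nabla f(p_k)=p_{k+1}.$$

Since $\|p_{k+1}-p_k\|^2\le k^{-2}+k^{-3}/4\le3/(k(k+1))$, we have

$$f(p_k)-f(p_{k+1})=\frac3{sk(k+1)}\ge s\|\nabla f(p_k)\|^2.$$

Thus the first trial step is always accepted, and from $x_0=p_1$ the algorithm generates $x_k=p_{k+1}$. This sequence is bounded, and its limit points fill the segment $[-1,1]\times\{0\}$.
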